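# A multiplier-free proof of converse duality for non-differentiable multiobjective mixed symmetric programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the converse duality theorem of Li and Gao for mixed symmetric multiobjective programs with support functions. The hypotheses are theirs, with one necessary sign correction: two weighted Hessians are definite of the same sign, and two families of gradients are linearly independent. An efficient dual solution then yields a primal feasible point with the same objective value. Under their generalized convexity assumptions, this point is efficient for the primal problem with the same weights. The proof uses linear algebra, first-order expansions along a line segment, and the separation of a point from a closed convex set. It needs neither Fritz John conditions nor subdifferential calculus.

**MS Classification:** 90C29; 90C46.

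**Keywords:** symmetric duality, converse duality, support function, feasible direction

## 1 Introduction

Symmetric duality goes back to Dorn [1] and Dantzig et al. [2]. Weir and Mond [3] treated several objectives, and Mond and Schechter [4] allowed support functions in the objective. Yang et al. [5] and Mishra et al. [6] studied mixed models, in which the variables are split into two blocks. Li and Gao [7] gave weak, strong and converse duality theorems for a multiobjective model of this kind. Their main result is the converse theorem [7, Theorem 3.3].

The established way to prove such a theorem is to apply a Fritz John theorem and then eliminate the multipliers; see Craven and Mond [8] for the smooth case and [4,7] for support functions. I know of no earlier proof for this model that proceeds differently. In [7], a nonsmooth Fritz John theorem is quoted to obtain seventeen relations involving eight scalar or vector multipliers. These must then be solved, and the degenerate case excluded.

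The proof below removes both the quoted theorem and the elimination. It rests on a single inequality, numbered (3). If (3) fails, we construct a line segment of dual feasible points along which every objective improves. Primal feasibility and equality of the objective values then follow from (3) by homogeneity and separation. Weak duality is also proved, and strong duality follows by symmetry, so no result of [7] is assumed.

The tools are classical. Strictly feasible improving directions appear in Zoutendijk [9] and Mangasarian and Fromovitz [10], and Magnanti [11] used linearization as an elementary approach to duality. Our linear system is solved by the null-space method [12]. Definiteness enters through the same implication as in [7, (41)–(42)], and the weak duality argument is that of [7]. The contribution here is the direct construction of the segment and the reduction of the theorem to (3).

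## 2 Preliminaries

For vectors, $x\geqq y$ and $x>y$ mean that the inequality holds in every coordinate. A feasible point of a multiobjective program is *efficient* if no feasible point is at least as good in every objective and better in one.

For a twice continuously differentiable function $\phi(x,y)$, the partial gradients are $\nabla_1\phi$ and $\nabla_2\phi$. The Jacobian of $\nabla_j\phi$ in the $k$th argument is $\nabla_{jk}\phi$.

A nonempty compact convex set $C$ has the support function $s(x|C)=\max_{w\in C}x^Tw$. This function is continuous, convex and positively homogeneous. For $\lambda_i\geqq0$, the definition gives $s(x|\sum_i\lambda_iC_i)=\sum_i\lambda_is(x|C_i)$.

Apart from calculus and linear algebra, we use only the separation theorem [13, Section 11]: *if $K\subset\mathbf R^m$ is nonempty, closed and convex and $q\notin K$, then $v^Tq>\sup_{z\in K}v^Tz$ for some $v$.*

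In the following definitions, $F(\cdot,\cdot\,;\cdot)$ is a real function that is convex in its third argument.

**Definition 2.1** A differentiable function $\psi$ is *$F$-convex at $u$* if $\psi(x)-\psi(u)\geqq F(x,u;\nabla\psi(u))$ for all $x$.

**Definition 2.2** The function $\psi$ is *$F$-concave at $u$* if $-\psi$ is $F$-convex at $u$.

## 3 Mixed type multiobjective symmetric duality

Split vectors of $\mathbf R^n$ and $\mathbf R^m$ into two blocks, $x=(x^1,x^2)\in\mathbf R^{n_1}\times\mathbf R^{n_2}$ and $y=(y^1,y^2)\in\mathbf R^{m_1}\times\mathbf R^{m_2}$. Superscripts $k=1,2$ denote blocks, and $i=1,\dots,l$ indexes the objectives.

Let $f_i^k:\mathbf R^{n_k}\times\mathbf R^{m_k}\to\mathbf R$ be twice continuously differentiable; $f_i^1$ and $f_i^2$ are the $f_i$ and $g_i$ of [7]. Let $C_i^k\subset\mathbf R^{n_k}$ and $D_i^k\subset\mathbf R^{m_k}$ be nonempty, compact and convex. Put

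$$\phi_i(x,y)=f_i^1(x^1,y^1)+f_i^2(x^2,y^2),\qquad C_i=C_i^1\times C_i^2,\qquad D_i=D_i^1\times D_i^2,$$

and $\Lambda=\{\lambda\in\mathbf R^l:\lambda>0,\ \sum_i\lambda_i=1\}$. The programs of [7] then read as follows.

**Primal problem (MP):** minimize $H=(H_1,\dots,H_l)$ over $(x,y,z,\lambda)$, where

$$H_i=\phi_i(x,y)+s(x|C_i)-y^Tz_i,$$

subject to $x\geqq0$, $z_i\in D_i$, $\lambda\in\Lambda$ and

$$b:=\sum_i\lambda_i[\nabla_2\phi_i(x,y)-z_i]\leqq0,\qquad (y^k)^Tb^k\geqq0\quad(k=1,2).\tag{1}$$

**Dual problem (MD):** maximize $G=(G_1,\dots,G_l)$ over $(u,v,w,\lambda)$, where

$$G_i=\phi_i(u,v)-s(v|D_i)+u^Tw_i,$$

subject to $v\geqq0$, $w_i\in C_i$, $\lambda\in\Lambda$ and

$$a:=\sum_i\lambda_i[\nabla_1\phi_i(u,v)+w_i]\geqq0,\qquad (u^k)^Ta^k\leqq0\quad(k=1,2).\tag{2}$$

We write $(\mathrm{MP})_\lambda$ and $(\mathrm{MD})_\lambda$ for these problems with $\lambda$ held fixed.

**Theorem 3.1** (Weak duality). Let $(x,y,z,\lambda)$ and $(u,v,w,\lambda)$ be feasible for (MP) and (MD), respectively. For $k=1,2$, let $E_k,F_k$ be convex in their third arguments, and assume:

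(W1) for every $i$, the function $f_i^k(\cdot,v^k)+(\cdot)^Tw_i^k$ is $E_k$-convex at $u^k$, and $f_i^k(x^k,\cdot)-(\cdot)^Tz_i^k$ is $F_k$-concave at $y^k$;

(W2) $E_k(x^k,u^k;\xi)+(u^k)^T\xi\geqq0$ for all $\xi\geqq0$, and $F_k(v^k,y^k;\eta)+(y^k)^T\eta\geqq0$ for all $\eta\geqq0$.

Then $\lambda^TH\geqq\lambda^TG$. In particular, $H\leqq G$ with $H\ne G$ is impossible.

**Proof.** Applying (W1), Jensen's inequality, (W2) and the constraints (1), (2), we get

$$\sum_i\lambda_i[f_i^k(x^k,v^k)-f_i^k(u^k,v^k)+(x^k-u^k)^Tw_i^k]\geqq E_k(x^k,u^k;a^k)\geqq-(u^k)^Ta^k\geqq0,$$

$$\sum_i\lambda_i[f_i^k(x^k,y^k)-f_i^k(x^k,v^k)+(v^k-y^k)^Tz_i^k]\geqq F_k(v^k,y^k;-b^k)\geqq(y^k)^Tb^k\geqq0.$$

Add these for $k=1,2$, and use $x^Tw_i\leqq s(x|C_i)$ and $v^Tz_i\leqq s(v|D_i)$. ∎

**Theorem 3.2** (Strong duality). Let $(x,y,z,\lambda)$ be efficient for (MP), and assume:

(A1) the two matrices $\sum_i\lambda_i\nabla_{22}f_i^k(x^k,y^k)$ are both positive definite or both negative definite;

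(A2) for each $k$, the $l$ vectors $\nabla_2f_i^k(x^k,y^k)-z_i^k$ are linearly independent.

Then there is $w$ such that $(x,y,w,\lambda)$ is feasible for (MD) and $G(x,y,w,\lambda)=H(x,y,z,\lambda)$. If (W1) and (W2) hold for $(x,y,z,\lambda)$ and every feasible point of $(\mathrm{MD})_\lambda$, then $(x,y,w,\lambda)$ is efficient for $(\mathrm{MD})_\lambda$.

**Proof.** Replace $f_i^k(x^k,y^k)$ by $\tilde f_i^k(y^k,x^k)=-f_i^k(x^k,y^k)$, and interchange $C_i$ and $D_i$. The dual problem for the new data is (MP), written as the maximization of $-H$. The first assertion is therefore that of Theorem 3.3, which is proved independently below. The second follows from Theorem 3.1. ∎

We now come to the main theorem.

**Theorem 3.3** (Converse duality). Let $(x,y,w,\lambda)$ be efficient for (MD), and assume:

(B1) the two matrices $\sum_i\lambda_i\nabla_{11}f_i^k(x^k,y^k)$ are both positive definite or both negative definite;

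(B2) for each $k$, the $l$ vectors $\nabla_1f_i^k(x^k,y^k)+w_i^k$ are linearly independent.

Then there is $z$ such that $(x,y,z,\lambda)$ is feasible for (MP) and $H(x,y,z,\lambda)=G(x,y,w,\lambda)$. If (W1) and (W2) hold for $(x,y,w,\lambda)$ and every feasible point of $(\mathrm{MP})_\lambda$, then $(x,y,z,\lambda)$ is efficient for $(\mathrm{MP})_\lambda$.

**Proof.** With all derivatives taken at $(x,y)$, put

$$p_i=\nabla_1\phi_i+w_i,\quad a=\sum_i\lambda_ip_i,\quad q=\sum_i\lambda_i\nabla_2\phi_i,\quad A=\sum_i\lambda_i\nabla_{11}\phi_i,\quad D=\sum_i\lambda_iD_i.$$

We claim that for all $r\in\mathbf R^n_+$ and $v\in\mathbf R^m_+$,

$$\sum_i\lambda_i[s(x|C_i)-x^Tw_i]+s(y|D)-q^Ty\ \leqq\ x^Tr+s(v|D)-q^Tv.\tag{3}$$

Suppose that, for some $r$ and $v$, the left side exceeds the right side by $3\varepsilon>0$. By continuity we may take $r>0$. Choose $w_i'\in C_i$ with $x^Tw_i'=s(x|C_i)$, and set

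$$c_i=x^T(w_i'-w_i)+(v-y)^T\nabla_2\phi_i+s(y|D_i)-s(v|D_i),$$

$$h=\sum_i\lambda_i[(\nabla_{12}\phi_i)(v-y)+w_i'-w_i].$$

Thus $\sum_i\lambda_ic_i=x^Tr+3\varepsilon$.

*Step 1: a direction.* By (B2), $a^2\neq0$ and the vectors $p_i^1$ are independent. So we can first choose $d^2$ with $(a^2)^Td^2=-\varepsilon-(x^2)^Tr^2$, and then $d^1$ with $p_i^Td=\varepsilon-c_i$ for all $i$. Averaging the latter equations with weights $\lambda_i$ gives $a^Td=-2\varepsilon-x^Tr$. Hence

$$p_i^Td+c_i=\varepsilon\quad(i=1,\dots,l),\qquad (a^k)^Td^k+(x^k)^Tr^k=-\varepsilon\quad(k=1,2).\tag{4}$$

Let $L$ be the span of $p_1,\dots,p_l,(a^1,0),(0,a^2)$. Adding a vector of $L^\perp$ to $d$ preserves (4). If $\xi\in L^\perp$ and $A\xi\in L$, then $\xi^TA\xi=0$, so $\xi=0$ by (B1). Counting dimensions gives $\mathbf R^n=L\oplus A(L^\perp)$. We may therefore adjust $d$ so that $Ad+h-r\in L$, that is,

$$Ad+h+\sum_i\mu_ip_i=r+(\rho_1a^1,\rho_2a^2)\tag{5}$$

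for some real numbers $\mu_i,\rho_k$. Subtracting $(\sum_i\mu_i)a$ from both sides and renaming the coefficients, we may assume that $\sum_i\mu_i=0$.

*Step 2: a segment.* For small $t>0$, consider the point

$$P_t=\big(x+td,\ \ y+t(v-y),\ \ w+t(w'-w),\ \ \lambda+t\mu\big).$$

Its last three entries lie in $\mathbf R^m_+$, $\prod_iC_i$ and $\Lambda$. Let $a_t$ be the vector in (2) evaluated at $P_t$. Its derivative at $t=0$ is the left side of (5). Recall that $a\geqq0$, $(x^k)^Ta^k\leqq0$ and $r>0$. For small $t>0$, equations (5) and (4) therefore give

$$a_t^k=(1+t\rho_k)a^k+tr^k+o(t)>0,$$

$$(x^k+td^k)^Ta_t^k=(1+t\rho_k)(x^k)^Ta^k-t\varepsilon+o(t)<0.$$

So $P_t$ is feasible for (MD). By the convexity of $s(\cdot|D_i)$ and (4),

$$G_i(P_t)-G_i(P_0)\geqq t(p_i^Td+c_i)+o(t)=t\varepsilon+o(t)>0$$

for every $i$. This contradicts the efficiency of $P_0$, and (3) is proved.

*Step 3: the primal point.* The right side of (3) is positively homogeneous in $(r,v)$ and bounded below, so it is nonnegative. Thus $x\geqq0$, and $q^Tv\leqq s(v|D)$ for all $v\geqq0$.

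It follows that $q$ lies in $D-\mathbf R^m_+$, which is convex and is closed because $D$ is compact. Indeed, a vector $v$ separating $q$ from this set would satisfy $v\geqq0$ and $q^Tv>s(v|D)$. Hence there are $z_i\in D_i$ with $b=q-\sum_i\lambda_iz_i\leqq0$.

For $r=0$ and $v=0$, inequality (3) now reads

$$\sum_i\lambda_i[s(x|C_i)-x^Tw_i]+\sum_i\lambda_i[s(y|D_i)-y^Tz_i]+\sum_k[-(y^k)^Tb^k]\leqq0.$$

Every bracket is nonnegative, so every bracket is zero. Therefore $(x,y,z,\lambda)$ is feasible for (MP), and

$$H_i-G_i=[s(x|C_i)-x^Tw_i]+[s(y|D_i)-y^Tz_i]=0\qquad(i=1,\dots,l).$$

Under (W1) and (W2), Theorem 3.1 shows that this point minimizes $\lambda^TH$ in $(\mathrm{MP})_\lambda$. Since $\lambda>0$, it is efficient for that problem. ∎

**Remark 3.1.** Theorem 3.3 is [7, Theorem 3.3] with two misprints corrected. As there, $\lambda$ is a variable in (MD) and is fixed in (MP).

First, the primal feasible point is printed in [7] with $w$ in place of $z$, although these vectors need not have the same dimension. The reverse slip occurs in [7, Theorem 3.2].

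Second, (B2) is printed with $-w_i^k$, whereas the proof there uses $+w_i^k$; see [7, (22), (23), (43)]. With the minus sign the statement is false. To see this, take $l=n_k=m_k=1$ and

$$f_1^k(u^k,v^k)=-\tfrac12(u^k+1)^2-u^k,\qquad C_1^k=\{1\},\qquad D_1^k=\{0\}.$$

The dual objective is $-\frac12\sum_k(u^k+1)^2$, so the feasible point with $x=(-1,-1)$ and $y=0$ is optimal. Both Hessians equal $-1$, and $\nabla_1f_1^k-w_1^k=-2\ne0$ at this point. Yet $x$ violates the primal constraint $x\geqq0$.

## 4 Special cases

The proof of Theorem 3.3 also covers the following situations.

(i) *One block.* If the second block is absent, impose (B1) and (B2) on the first block only. In the proof, omit $d^2$ and write $2\varepsilon$ for $3\varepsilon$. With $l=1$, the programs are then the Mond–Weir type pair with support functions of [4]. With $C_i=\{0\}$ and $D_i=\{0\}$, they form a differentiable multiobjective pair of the type studied in [3].

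(ii) *Independence in one block.* Assumption (B2) was used only to choose $d$. It is enough that $p_1^1,\dots,p_l^1$ be linearly independent and $a^2\ne0$, or that the same hold with the blocks interchanged.

(iii) *Local weak efficiency.* The points $P_t$ tend to $P_0$ and strictly improve every objective. So efficiency for (MD) may be replaced by the assumption that $(x,y,w,\lambda)$ is feasible and that no feasible point in some neighbourhood of it is strictly better in every objective.

## References

1. Dorn, WS: A symmetric dual theorem for quadratic programs. J Oper Res Soc Jpn. **2**, 93–97 (1960)
2. Dantzig, GB, Eisenberg, E, Cottle, RW: Symmetric dual nonlinear programs. Pacific J Math. **15**, 809–812 (1965)
3. Weir, T, Mond, B: Symmetric and self duality in multiple objective programming. Asia-Pacific J Oper Res. **5**, 124–133 (1988)
4. Mond, B, Schechter, M: Nondifferentiable symmetric duality. Bull Aust Math Soc. **53**, 177–188 (1996)
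5. Yang, XM, Teo, KL, Yang, XQ: Mixed symmetric duality in nondifferentiable mathematical programming. Indian J Pure Appl Math. **34**, 805–815 (2003)
6. Mishra, SK, Wang, SY, Lai, KK, Yang, FM: Mixed symmetric duality in nondifferentiable multiobjective mathematical programming. Eur J Oper Res. **181**, 1–9 (2007)
7. Li, J, Gao, Y: Non-differentiable multiobjective mixed symmetric duality under generalized convexity. J Inequal Appl. **2011**, 23 (2011)
8. Craven, BD, Mond, B: On converse duality in nonlinear programming. Oper Res. **19**, 1075–1078 (1971)
9. Zoutendijk, G: Methods of Feasible Directions. Elsevier, Amsterdam (1960)
10. Mangasarian, OL, Fromovitz, S: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J Math Anal Appl. **17**, 37–47 (1967)
11. Magnanti, TL: A linear approximation approach to duality in nonlinear programming. Working Paper OR 016-73, Operations Research Center, MIT (1973)
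12. Benzi, M, Golub, GH, Liesen, J: Numerical solution of saddle point problems. Acta Numer. **14**, 1–137 (2005)
13. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
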